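# Arc Consistency in the Dual Encoding of Non-binary Constraint Satisfaction Problems: A Faster Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Arc consistency in the dual encoding of a non-binary Constraint Satisfaction Problem (CSP) prunes more than generalized arc consistency, but its known algorithms cost more. For $e$ table constraints of arity at most $k$ over domains of size $d$, Samaras and Stergiou proved a time bound of $O(e^3d^k)$. We give a deterministic algorithm whose running time is both $O(e\min\{k,d\}(d+1)^k)$ and $O(e^2d^k)$. When $k=O(d)$, it meets the $O(ekd^k)$ bound of generalized arc consistency. Among bounds linear in $e$, it lowers the exponential base from the $2d$ of existing techniques to $d+1$. We show that this base is optimal in two senses. For $2\le d\le k$ and $e\ge(2k)^{k+1}$, Horn propagation programs that detect exactly the wipe-outs of the dual encoding need worst-case size $e(d+1)^k/(\log e)^{O(\log k)}$. For fixed $d\ge2$ and $\varepsilon>0$, no deterministic algorithm runs in time $O(e(d+1-\varepsilon)^k)$, unless exhaustive search for CNF satisfiability with unbounded clause width can be improved exponentially.

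## 1. Introduction

Many applications of constraint programming, such as product configuration, use non-binary constraints given as tables of allowed tuples. The dual encoding (Dechter & Pearl, 1989) turns each table into a variable and requires overlapping tables to agree on their common variables. Arc consistency in this encoding is also called *pairwise consistency*.

Samaras and Stergiou (2005) observed that the constraints of the dual encoding are piecewise functional. Their algorithm PW-AC enforces arc consistency in time $O(e^3d^k)$ (their Proposition 4.1), where $e$ is the number of constraints, $k$ the maximum arity and $d$ the maximum domain size. Charging each deleted tuple only once sharpens their analysis to $O(e^2d^k)$, and we do not count that as new.

Later methods group together the neighbours of a constraint that meet it in the same set of variables (Likitvivatanavong, Xia, & Yap, 2014; Schneider & Choueiry, 2018). There are fewer than $2^k$ such sets. The best general bound that we can extract from earlier work is therefore $e\min\{e,2^k\}d^k$, up to factors polynomial in $k$. In particular, a bound linear in $e$ comes with the factor $(2d)^k$.

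These methods relate every tuple directly to every intersection of its constraint. We show that this is unnecessary, and we study how much can be saved. Our contributions are the following.

- We enforce arc consistency in the dual encoding in time
$$O\big(\min\{\,e\min\{k,d\}(d+1)^k,\;\; ekd^k+e^2d^{k-1},\;\; e^2d^k\,\}\big),$$
when each tuple is given as one machine word (Proposition 3.2 and Corollary 3.1). For $k=O(d)$ this is $O(ekd^k)$, the worst-case length of the tables written out value by value.

- We prove an unconditional lower bound for propagation, modelled by Horn rules that must detect exactly the wipe-outs of the dual encoding. For $2\le d\le k$ and $e\ge(2k)^{k+1}$, some CSP requires rules of total size $e(d+1)^k/(\log e)^{O(\log k)}$ (Proposition 4.3). At $e=(2k)^{k+1}$, this matches our algorithm within a factor $2^{O(\log^2k)}$.

- We prove a conditional lower bound for general algorithms. For any fixed $d\ge2$ and $\varepsilon>0$, time $O(e(d+1-\varepsilon)^k)$ would allow us to decide every CNF formula $\Phi$ on $N$ variables, of any clause width, in time $2^{(1-\gamma)N}|\Phi|^{O(1)}$ for a constant $\gamma>0$ (Proposition 4.4).

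Section 2 fixes the notation. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 covers related work and the origins of the techniques we use, and Section 6 concludes.

## 2. Background

### 2.1 Basic Definitions

A CSP $P$ has variables $x_1,\dots,x_n$ with values in $D=\{0,\dots,d-1\}$, and $e$ constraints. A constraint $c$ has a non-empty *scope* $vars(c)$ of at most $k$ variables and a *table* $rel(c)\subseteq D^{vars(c)}$. We assume $d,k\ge2$ and $n\le ek$. We write $\tau[S]$ for the restriction of a tuple $\tau$ to $S$, and $R[S]=\{\tau[S]:\tau\in R\}$. A table on $S$ is *full* if it equals $D^S$. The symbol $\log$ denotes the binary logarithm.

We use a random access machine with words of $\Theta(\log(ed^k))$ bits. A tuple is stored as a number in base $d$. If tuples are instead written as lists of values, reading and converting them adds $O(ekd^k)$ time.

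### 2.2 Arc Consistency in the Dual Encoding

The *dual encoding* (DE) has one variable with domain $rel(c)$ for each constraint $c$. When two scopes intersect, the corresponding variables must take tuples that agree on the intersection.

**Definition 2.1** A family of tables $R_c\subseteq rel(c)$ is *pairwise consistent* if $R_c[S]=R_{c'}[S]$ whenever $S=vars(c)\cap vars(c')$ is non-empty.

Such families are closed under union, so there is a greatest one, which we denote by $rel^*$. Enforcing arc consistency (AC) in the DE means computing $rel^*$. There is a *wipe-out* if some $rel^*(c)$ is empty. The DE *is AC* if $rel^*=rel$ and no table is empty.

## 3. An Algorithm for the Dual Encoding

We first replace the DE by a binary encoding with the same pruning power, in which each projection of a table is obtained from a projection on one more variable. We then enforce AC in that encoding.

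### 3.1 The Projection Encoding

For $S\subsetneq vars(c)$, let $par_c(S)$ be $S$ together with the highest-numbered variable of $vars(c)\setminus S$. A family $\mathcal F_c$ of non-empty subsets of $vars(c)$ is *admissible* if:

- it contains every non-empty intersection $vars(c)\cap vars(c')$, including $vars(c)$ itself;
- it contains $par_c(S)$ whenever it contains $S\ne vars(c)$.

**Definition 3.1** Given admissible families, the *projection encoding* has one variable $v_S$ for each set $S\in\bigcup_c\mathcal F_c$. Its initial domain consists of the tuples of $D^S$ that belong to $rel(c)$ for every $c$ with $vars(c)=S$. For every $c$ and every $S\in\mathcal F_c\setminus\{vars(c)\}$ there is a *link* $(S^+,S)$, where $S^+=par_c(S)$. The link is the binary constraint $v_{S^+}[S]=v_S$.

A set that occurs in several families gives only one variable. This is how deletions pass between tables.

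**Example 3.1** Let $vars(c)=\{x_1,x_2,x_3,x_4\}$, and suppose that other scopes meet it in $\{x_2,x_3,x_4\}$, $\{x_3,x_4\}$ and $\{x_4\}$. PW-AC may update three counters for every tuple of $c$, which makes $3d^4$ updates. In the projection encoding the four sets form a chain, whose links have $d^4+d^3+d^2$ allowed pairs at most.

Call a family of subdomains $(W_S)$ *stable* if $W_{S^+}[S]=W_S$ for every link. Enforcing AC in the projection encoding computes the greatest stable family.

**Proposition 3.1** The greatest stable family satisfies $W_S=rel^*(c)[S]$ for every $c$ and every $S\in\mathcal F_c$.

**Proof:** Let $(W_S)$ be stable. Following the links from $vars(c)$ down to $S\in\mathcal F_c$ gives $W_S=W_{vars(c)}[S]$. A non-empty intersection of two scopes belongs to both of their families. Hence the tables $W_{vars(c)}\subseteq rel(c)$ are pairwise consistent, and $W_S\subseteq rel^*(c)[S]$.

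Conversely, put $W^*_S=rel^*(c)[S]$ for any $c$ with $S\in\mathcal F_c$. The choice of $c$ does not matter. Indeed, if also $S\in\mathcal F_{c'}$, then $S$ is a non-empty subset of $vars(c)\cap vars(c')$, on which $rel^*(c)$ and $rel^*(c')$ have equal projections. If $S=vars(c)$, then $W^*_S=rel^*(c)\subseteq rel(c)$, so these sets lie in the initial domains. Both ends of a link belong to one family $\mathcal F_c$, so $(W^*_S)$ is stable. □

### 3.2 Arc Consistency

If $e\ge\binom{k}{\lfloor k/2\rfloor}$, we let $\mathcal F_c$ contain all non-empty subsets of $vars(c)$. Otherwise we take the smallest admissible family. Figure 1 shows the algorithm, which we call PE-AC. For each link and each value at its lower end, it counts the remaining extensions of that value.

```
function PE-AC
1:  build the links; mark every tuple of every D^S live; Q ← ∅
2:  for each link (S⁺,S) and each τ ∈ D^S:  counter(S⁺,S,τ) ← d
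3:  for each c and each τ ∈ D^vars(c) \ rel(c):  Delete(vars(c),τ)
4:  while Q is not empty
5:      pop (X,τ) from Q
6:      for each link (X,S)
7:          decrement counter(X,S,τ[S]); if it is 0, Delete(S,τ[S])
8:      for each link (S⁺,X)
9:          for each of the d extensions τ' of τ to S⁺:  Delete(S⁺,τ')
10: return the live tuples on vars(c), for each c

function Delete(S,τ)
11: if τ is live on S, mark it dead and push (S,τ) on Q
```

Figure 1: The algorithm PE-AC.

#### 3.2.1 Complexities

**Proposition 3.2** PE-AC enforces AC in the DE using $O(T)$ time and space, where
$$T=e\sum_{j=1}^{k-1}\min\Big\{e,\binom kj\Big\}\,d^{\,k-j+1}.$$

**Proof:** Line 3 deletes exactly the tuples outside the initial domains. Lines 7 and 9 delete only values with no live support on some link. By induction, no value of the greatest stable family is deleted. When $Q$ becomes empty, every counter equals the number of live extensions of its tuple. Thus, on each link, every live value at the lower end has a live extension. By line 9, every live value at the upper end has a live projection. The live values therefore form the greatest stable family, and the output is $rel^*$ by Proposition 3.1.

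Each $\mathcal F_c$ has at most $\min\{e,\binom kj\}$ sets that omit exactly $j$ variables of $vars(c)$. For the first choice of families, this holds because $\binom kj\le e$. For the second, $\mathcal F_c$ is a union of at most $e$ chains, each with at most one set of any size. The upper end of the link to such a set has at most $k-j+1$ variables. Consequently
$$\sum_{\text{links }(S^+,S)}d^{|S^+|}\le T. \tag{1}$$

Every set in the encoding is a scope or the lower end of a link, and $ed^k\le T$. So all arrays have total size $O(T)$, and lines 2 and 3 take $O(T)$ time.

With each link we store the place value of the omitted variable. Projecting or extending a tuple then takes a constant number of arithmetic operations. Every pair $(X,\tau)$ is popped at most once. A link $(S^+,S)$ therefore causes at most $d^{|S^+|}$ executions of line 7, and at most $d\cdot d^{|S|}=d^{|S^+|}$ calls in line 9. By (1), the main loop takes $O(T)$ time.

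It remains to build the links. We write down the scopes and both ends of each link as sorted strings of variables.

- For the first choice of families this takes $O(T)$ time, by the count above and $|S|\le d^{|S|}$.
- For the second, we write one chain for each pair of constraints, in total time $O(e^2k^2)$. This is $O(T)$, because the term $j=\lfloor k/2\rfloor$ of $T$ is then at least $e^22^{k/2}$.

Strings can be sorted in time linear in their total length plus the alphabet size (Aho, Hopcroft, & Ullman, 1974, Section 3.2). One sort numbers the distinct sets, and a second removes repeated links. Since $n\le ek\le T$, both take $O(T)$ time. □

**Corollary 3.1** We have
$$T\le e\min\{k,d\}(d+1)^k,\qquad T\le ekd^k+2e^2d^{k-1},\qquad T\le2e^2d^k.$$
In particular, PE-AC takes $O(e(d+1)^k)$ time for fixed $d$, and $O(ekd^k)$ time for $k=O(d)$.

**Proof:** The binomial theorem gives $T\le ed\big((d+1)^k-d^k\big)$. The difference in brackets is at most $(d+1)^k$ and at most $k(d+1)^{k-1}$, which proves the first inequality. For the second, bound the minimum by $k$ when $j=1$ and by $e$ otherwise, and sum the geometric series. For the third, bound it by $e$ throughout. Finally, $(d+1)^k\le\exp(k/d)\,d^k$. □

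The algorithm is incremental. If search removes more tuples, we call *Delete* on them and resume at line 4. Each value is still popped at most once, so all propagation along one branch of the search tree costs $O(T)$.

## 4. Lower Bounds

The number $(d+1)^k=\sum_s\binom ks d^s$ counts the partial assignments to one scope. We now construct problems in which the largest term of this sum must essentially be paid for every constraint.

### 4.1 Scopes from Polynomials

Let $1\le s\le b$, put $h=b-s$, and let $q\ge b$ be prime. We regard the *positions* $1,\dots,b$ as distinct elements of $\mathbb F_q$. Let $\mathcal A$ be the set of polynomials over $\mathbb F_q$ of degree less than $s$, and $\mathcal B$ the set of monic polynomials of degree $s$. Both have $q^s$ elements. We use three facts.

- **(P1)** Distinct members of $\mathcal A$ agree on at most $s-1$ positions.
- **(P2)** A member of $\mathcal A$ and a member of $\mathcal B$ agree on at most $s$ positions.
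- **(P3)** For every $f\in\mathcal A$ and every set $K$ of $s$ positions, some $g\in\mathcal B$ agrees with $f$ exactly on $K$.

The first two follow by counting roots. For the third, take $g=f+\prod_{i\in K}(X-i)$.

### 4.2 Propagation Algorithms

**Definition 4.1** A *Horn program* is a finite set of rules $a_1\wedge\dots\wedge a_l\to a$, with $l\ge0$, over arbitrary atoms. Its *size* is the total number of occurrences of atoms. A *propagation program* for a CSP $P$ has an input atom $(c,\tau)$ for each $\tau\in rel(c)$, and a separate atom *fail*. For every set $Z$ of input atoms, *fail* must be derivable from $Z$ if and only if enforcing AC in the DE, after deleting the tuples in $Z$, gives a wipe-out.

The program may depend on $P$ in any way, and may use auxiliary atoms and cyclic rules. A counter that triggers a deletion on reaching zero is one rule. Thus PE-AC yields a propagation program of size $O(T)$: lines 3, 7 and 9 become rules, each input atom implies the deletion of its tuple, and one rule per scope derives *fail*.

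The model also covers any other encoding with explicit tables, provided that each tuple of $P$ is represented by its own value and that generalized arc consistency detects exactly the same wipe-outs. One atom for each deleted value and each invalid tuple gives a program of size linear in that encoding.

#### 4.2.1 The Instances

An *$h$-cube* is a subset of $D^b$ obtained by fixing the values at $b-h$ positions. A set $R\subseteq D^b$ is *covering* if it meets every $h$-cube. Equivalently, its projection on any $s$ positions is full.

Take variables $x_{i,y}$ for all positions $i$ and all $y\in\mathbb F_q$. A polynomial $f$ has the scope $V_f=\{x_{i,f(i)}:1\le i\le b\}$, and we identify tuples on $V_f$ with words of $D^b$. A *unit* consists of the following constraints.

- For each $f\in\mathcal A$, an *$\mathcal A$-constraint* on $V_f$ with some table $R_f$.
- For each $g\in\mathcal B$, a constraint $c_g$ on $V_g$ with the full table.
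- For each $g\in\mathcal B$ and $x\in V_g$, three *cycle constraints*. Put $W=V_g\setminus\{x\}$ and take two new variables $y,z$. The scopes are $W\cup\{x,y\}$, $W\cup\{y,z\}$ and $W\cup\{z,x\}$. The tables require $y=x$, $z=y$ and $x=z+1\pmod d$ respectively, and leave $W$ unrestricted.

A unit has $(3b+2)q^s$ constraints and maximum arity $b+1$.

**Proposition 4.1** A unit has a wipe-out if and only if some $R_f$ is not covering.

**Proof:** Suppose that every $R_f$ is covering. We check that each table has a full projection on its intersection with any other scope. For $R_f$, such an intersection has at most $s$ variables, by (P1) and (P2). For $c_g$ there is nothing to check. A cycle constraint imposes a bijection between two variables, and no other scope contains both of them. Hence the DE is AC.

Now suppose that $R_f$ misses an $h$-cube with fixed positions $K$, and take $g$ from (P3). Then $rel^*(c_g)$ misses that cube too. Let $\tau\in rel^*(c_g)$ and $x\in V_g$. Follow supports in $rel^*$ through the three cycle constraints of $x$ and back to $c_g$. The values on $W$ are preserved, and the value of $x$ increases by one modulo $d$. So $rel^*(c_g)$ is closed under incrementing any coordinate. As it is not full, it is empty. □

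#### 4.2.2 A Counting Argument for Horn Programs

The next statement is a form of the approximation method (Razborov, 1985; Alon & Boppana, 1987). A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. Erdős and Rado (1960) proved that more than $i!(p-1)^i$ distinct sets of size $i$ always include a sunflower of $p$ sets.

**Proposition 4.2** Let $r\ge2$ be an integer, $\Pi$ a Horn program, $U$ a set of atoms, and $\sigma\ge\max\{1,|U|,size(\Pi)\}$. Suppose that:

1. a uniformly random subset of $U$ derives *fail* with probability at most $2^{-r}$;
2. each of the sets $G_1,\dots,G_M\subseteq U$ derives *fail*;
3. every set of $r$ atoms is contained in $G_i$ for at most $\Delta$ indices $i$.

Then $M\le size(\Pi)\,\Delta\,(rp)^{2r}$, where $p=\lceil r2^r\ln(8\sigma)\rceil$.

**Proof:** Split long rules using new atoms, and repeat the premise of each one-premise rule. We obtain facts and at most $size(\Pi)$ rules with two premises. Including $U$ and *fail*, there are at most $4\sigma$ atoms.

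For each atom $a$ we build a family $\mathcal X_a$ of subsets of $U$, each of size less than $r$. Initially, put $\{a\}$ in $\mathcal X_a$ if $a\in U$, and put $\emptyset$ in $\mathcal X_a$ if $a$ is a fact. Apply the following steps, in some fixed order, for as long as they add a new set.

- *Rule step.* If $a\wedge a'\to a''$ is a rule, $X\in\mathcal X_a$, $X'\in\mathcal X_{a'}$ and $|X\cup X'|<r$, add $X\cup X'$ to $\mathcal X_{a''}$.
- *Sunflower step.* If $\mathcal X_a$ contains a sunflower $X_1,\dots,X_p$ with core $Y$, add $Y$ to $\mathcal X_a$.

There are at most $4\sigma(|U|+1)^{r-1}\le2(2\sigma)^r$ steps.

We first show that $\mathcal X_{fail}$ is empty. Call $Z\subseteq U$ *faithful* if, for each sunflower step performed, it contains one of the sets $X_i\setminus Y$. These $p$ sets are disjoint and have size less than $r$. A uniformly random $Z$ contains none of them with probability at most $(1-2^{-r})^p\le(8\sigma)^{-r}$. So $Z$ is unfaithful with probability at most $2\cdot4^{-r}<2^{-r}$.

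If $Z$ is faithful and contains a member of $\mathcal X_a$, then it derives $a$. This follows by induction on the steps. The initial sets and rule steps are immediate. In a sunflower step, $Y\subseteq Z$ implies that some $X_i\subseteq Z$. Any member of $\mathcal X_{fail}$ would lie in $Z$ with probability at least $2^{1-r}$. Then *fail* would be derived with probability greater than $2^{-r}$, contrary to assumption 1.

Next, the inclusion-minimal members of a final family $\mathcal X_a$ contain no sunflower of $p$ sets. Its core would belong to $\mathcal X_a$ and be a proper subset of one of them. So $\mathcal X_a$ has at most $\sum_{i<r}i!\,p^i\le(rp)^r$ minimal members.

Fix $G_i$, and call an atom $a$ *witnessed* if $G_i$ contains a member of $\mathcal X_a$. All facts and all atoms of $G_i$ are witnessed, and *fail* is not. A derivation of *fail* from $G_i$ must therefore use a rule $a\wedge a'\to a''$ whose premises are witnessed and whose conclusion is not. Choose minimal members $X\in\mathcal X_a$ and $X'\in\mathcal X_{a'}$ inside $G_i$. Then $|X\cup X'|\ge r$, since otherwise a rule step would have made $a''$ witnessed.

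There are at most $size(\Pi)(rp)^{2r}$ choices of the rule, $X$ and $X'$. By assumption 3, each serves at most $\Delta$ indices $i$. □

#### 4.2.3 The Bound

**Proposition 4.3** There is an absolute constant $\kappa$ with the following property. For all $2\le d\le k$ and $e\ge(2k)^{k+1}$, there is a CSP with $e$ constraints, maximum arity $k$ and domain size $d$ for which every propagation program has size at least
$$\frac{e(d+1)^k}{(\log e)^{\kappa\log k}}.$$

**Proof:** Put $b=k-1$ and $L=\log e$. Since $L>k$, constants and polynomials in $k$ are absorbed by factors $L^{O(\log k)}$. Choose a prime $q$ with $b\le q\le2b$.

For any $1\le s\le b$, a unit has at most $3k(2k)^{k-1}\le e$ constraints. Take as many disjoint units as fit within $e$ constraints, and complete the count with full unary constraints on new variables. The number $n_A$ of $\mathcal A$-constraints then satisfies $e/(6k)\le n_A\le e$.

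Let $s$ maximize $\binom bs d^s$, and denote the maximum by $\nu$. Then $s\ge1$, the number of $h$-cubes is $\nu$, and
$$(d+1)^{k-1}/k\le\nu\le e.$$
It suffices to prove a bound of $e\nu/L^{O(\log k)}$. Define
$$r=2\lceil\log(8k^2)\rceil,\qquad \mu=2\ln(2^{r+2}e^2),\qquad t=2\lceil\log\mu\rceil .$$
We have $r=O(\log k)$, $\mu=O(L)$ and $k^t=L^{O(\log k)}$.

*Case $h<t$.* Here $\nu\le k^td^b$. Build the units with $b$ in place of $s$, and make every $R_f$ full. By Proposition 4.1 there is no wipe-out, but deleting any one tuple of an $\mathcal A$-constraint causes one. Each of these input atoms must therefore occur in a rule. The size is at least $ed^b/(6k)\ge e\nu/(6k^{t+1})$, as required.

*Case $h\ge t$.* Include each word of $D^b$ in a set $R$ independently with probability $\rho=\mu d^{-h}\le1$. For an $h$-cube $F$, the expectation of $2^{-|R\cap F|}$ is $(1-\rho/2)^{d^h}\le\exp(-\mu/2)$. By Markov's inequality, with probability at least $3/4$,
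$$\sum_F2^{-|R\cap F|}\le4\nu\exp(-\mu/2)=\frac{\nu}{2^re^2}. \tag{2}$$

Call $F$ *crowded* if some $(h-t)$-cube inside it contains at least $r$ words of $R$. There are $\binom ht d^t\le k^{2t}$ such smaller cubes. Each contains at least $r$ words with probability at most
$$(\rho d^{h-t})^r=(\mu d^{-t})^r\le2^{-tr/2}\le(8k^2)^{-t}.$$
So $F$ is crowded with probability at most $1/8$. With probability at least $3/4$, at most half of the $h$-cubes are crowded. Fix an $R$ with this property that also satisfies (2), and use it as the table of every $\mathcal A$-constraint.

Let $\Pi$ be a propagation program for this CSP. We may assume $size(\Pi)\le e^2$, since $e^2\ge e\nu$. Let $U$ consist of the input atoms of the $\mathcal A$-constraints, so $|U|\le ed^b\le e^2$. We verify the assumptions of Proposition 4.2 with $\sigma=e^2$.

1. By Proposition 4.1, a subset of $U$ derives *fail* exactly when it deletes all of $R\cap F$ from some $\mathcal A$-constraint, for some $h$-cube $F$. By (2), a random subset does so with probability at most $n_A\nu/(2^re^2)\le2^{-r}$.

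2. For each $\mathcal A$-constraint $c$ and each uncrowded $F$, take the set $\{(c,\tau):\tau\in R\cap F\}$. This gives a list of $M\ge n_A\nu/2$ sets, each deriving *fail*.

3. Suppose that $r$ words of $R$ lie in an uncrowded $F$. The smallest cube containing them has dimension greater than $h-t$. So $F$ is obtained from that cube by freeing a prescribed number, less than $t$, of further positions. We may therefore take $\Delta=k^t$.

Here $p=\lceil r2^r\ln(8e^2)\rceil=L^{O(1)}$. Hence
$$size(\Pi)\ge\frac{e\nu}{12k\cdot k^t(rp)^{2r}}=\frac{e\nu}{L^{O(\log k)}}.\qquad\square$$

### 4.3 General Algorithms

We now drop the restriction to propagation and reduce from satisfiability. It matters that clauses may have unbounded width. Subexponential algorithms for every fixed width were announced in 2026. They are not known to give an exponential saving for unbounded width, and Kundu, Panolan, Saurabh, Xue and Zehavi (2026) list the absence of such a saving among the hypotheses that remain open.

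**Proposition 4.4** Fix $d\ge2$ and $0<\varepsilon<1$. Suppose that a deterministic algorithm decides in time $O(e(d+1-\varepsilon)^k)$ whether the DE of a CSP with domain size $d$ is AC. Then there is $\gamma>0$ such that satisfiability of CNF formulas $\Phi$ on $N$ variables, with clauses of any width, can be decided in time $2^{(1-\gamma)N}|\Phi|^{O(1)}$.

An algorithm that enforces AC also decides this question, and larger values of $\varepsilon$ are covered a fortiori.

**Proof:** We represent a truth assignment by a constraint, a tuple and an intersection with another constraint. The tuple will lack support when the assignment satisfies the formula.

*Constants.* Put $\alpha=d+1-\varepsilon>d$. Choose $b$ with $(d+1)^b\ge24(b+1)\alpha^b$, and let $s$ maximize $\binom bs d^s$. Then $\binom bs d^s\ge24\alpha^b>d^b$, so both $s$ and $h=b-s$ are positive. Fix a prime $q\ge b$, and take $\mathcal A,\mathcal B$ as in Section 4.1.

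Given $C_0\subseteq D^b$, consider pairs $(u,J)$ where $u\in C_0$ and $J$ is a set of $h$ positions. Call the pair *isolated* if no other word of $C_0$ agrees with $u$ outside $J$. If each word is put in $C_0$ independently with probability $d^{-h}$, the expected number of isolated pairs is
$$\binom bh d^{b-h}(1-d^{-h})^{d^h-1}\ge\frac13\binom bs d^s\ge8\alpha^b.$$
Fix $C_0$ with at least $8\alpha^b$ isolated pairs. Let $\ell=\lfloor\log(8q^s\alpha^b)\rfloor$, so that
$$q^s\alpha^b\le2^{\ell-2}. \tag{3}$$
Fix a map $dec(f,u,J)\in\{0,1\}^\ell$, defined for all $f\in\mathcal A$ and all pairs $(u,J)$, that attains every value at some triple whose pair is isolated. This is possible because there are at least $2^\ell$ such triples.

Finally, choose $\delta>0$ small enough that, for all $m$,
$$\Gamma:=\sum_{i\le\delta m}\binom mi d^{bi}\le2^{m/2}. \tag{4}$$
Such a $\delta$ exists because, for $\delta\le1/2$, the sum is at most $2^{H(\delta)m}d^{b\delta m}$, where $H$ is the binary entropy function. All these choices depend only on $d$ and $\varepsilon$.

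Divide the variables of $\Phi$ into $m=\lceil N/\ell\rceil$ groups of size $\ell$, adding unused variables if needed. Put $w=\lfloor\delta m\rfloor$. We may assume that $N$ is large, so $w\ge1$ and $N/w=O(1)$.

*Shortening the clauses.* We use the branching of Schuler (2005). Remove tautologies and repeated literals. If a clause has more than $w$ literals, select $w$ of them. In one branch, replace the clause by their disjunction. In the other, set them all to false and simplify.

A path has at most $|\Phi|$ steps of the first kind and at most $N/w$ of the second. There are therefore at most $(|\Phi|+N+1)^{N/w}=|\Phi|^{O(1)}$ leaves. Discard those with an empty clause. Then $\Phi$ is satisfiable if and only if some remaining formula $\Psi$ is. We regard each $\Psi$ as a formula on all $m$ groups. Each of its clauses involves at most $w$ groups.

*Separating the words.* A word $u=(u_1,\dots,u_m)\in C_0^m$ has $m$ *blocks* and $k=mb$ positions. Fewer than $\Gamma$ other words differ from it in at most $w$ blocks. Greedy colouring therefore partitions $C_0^m$ into at most $\Gamma$ non-empty classes, within which distinct words differ in more than $w$ blocks. This takes time $d^k\Gamma m^{O(1)}$.

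*The CSP.* We construct a CSP $P(\Psi,C)$ for each formula $\Psi$ and each class $C$. Its variables are $x_{\beta,i,y}$, for $1\le\beta\le m$, $1\le i\le b$ and $y\in\mathbb F_q$. Each sequence $f\in\mathcal A^m\cup\mathcal B^m$ gives a constraint with the variable $x_{\beta,i,f_\beta(i)}$ at position $(\beta,i)$. So there are $e=2q^{sm}$ constraints of arity $k$, and a variable shared by two scopes has the same position in both.

For a set $I$ of positions, let $I_\beta$ be its part in block $\beta$. Call $I$ *short* if it meets at most $w$ blocks. Let $u+I$ be the word obtained from $u$ by adding 1 modulo $d$ at the positions in $I$. For $f\in\mathcal A^m$ and $u\in C$, say that $I$ is *marked for* $(f,u)$ if at least one of the following holds:

- **(a)** $|I_\beta|>h$ for some $\beta$;
- **(b)** there is a clause of $\Psi$ such that $|I_\beta|=h$ for every group $\beta$ that it involves, and the values $dec(f_\beta,u_\beta,I_\beta)$ of these groups falsify it.

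Since $h\ge1$, these conditions depend only on the blocks that $I$ meets. Every $g\in\mathcal B^m$ receives the table $R$, and every $f\in\mathcal A^m$ the table $R_f$, where
$$R=\{u+I: u\in C,\ I\text{ short}\},\qquad R_f=\{u+I: u\in C,\ I\text{ short and marked for }(f,u)\}.$$
No table is empty, because a single whole block is short and satisfies (a).

*If $\Psi$ is unsatisfiable, the DE of every $P(\Psi,C)$ is AC.* Take two distinct constraints, and let $J$ be the set of positions at which their variables differ. We must show that each tuple of one agrees outside $J$ with a tuple of the other. If the other constraint belongs to $\mathcal B^m$, the tuple itself will do, since all tables are contained in $R$. Two cases remain.

First, let $u+I\in R$ be a tuple of $g\in\mathcal B^m$, for which we seek support in $f\in\mathcal A^m$. By (P2), $|J_\beta|\ge h$ for every $\beta$.

- If $I_\beta\not\subseteq J_\beta$ for some $\beta$, then $I'=I\cup J_\beta$ is short and satisfies (a). So $u+I'$ is a support.
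- If $I\subseteq J$, choose sets $J'_\beta\subseteq J_\beta$ of size $h$. The assignment $(dec(f_\beta,u_\beta,J'_\beta))_\beta$ falsifies some clause. Let $I'$ be the union of the $J'_\beta$ over the groups of that clause. Then $I'$ is short and satisfies (b). Both $u+I$ and $u+I'$ agree with $u$ outside $J$, so $u+I'$ is a support.

Second, let $f,f'\in\mathcal A^m$ and let $I$ be short and marked for $(f,u)$. We seek support for $u+I$ in $f'$.

- If $I$ meets a block with $f_\beta\ne f'_\beta$, then $|J_\beta|>h$ by (P1). So $I\cup J_\beta$ is short, satisfies (a), and gives a support.
- Otherwise $f$ and $f'$ coincide on all blocks that $I$ meets. Then $I$ is also marked for $(f',u)$, and $u+I\in R_{f'}$.

*If $\Psi$ is satisfiable, the DE of some $P(\Psi,C)$ is not AC.* Write a satisfying assignment as $(dec(f_\beta,u_\beta,J_\beta))_\beta$ with every pair $(u_\beta,J_\beta)$ isolated. Let $C$ be the class of $u$. By (P3), some $g\in\mathcal B^m$ has a scope that differs from that of $f$ exactly at the positions $J=\bigcup_\beta J_\beta$.

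The word $u=u+\emptyset$ is a tuple of $g$. Suppose that it has a support $u'+I$ in $f$, where $u'\in C$ and $I$ is short and marked for $(f,u')$. In each block that $I$ does not meet, $u'_\beta$ agrees with $u_\beta$ outside $J_\beta$, and so equals it by isolation. Thus $u'$ and $u$ differ in at most $w$ blocks. They lie in the same class, so $u'=u$, and hence $I\subseteq J$.

This rules out (a). In (b) we would have $I_\beta=J_\beta$ for every group of the clause, so the satisfying assignment would falsify that clause. Therefore $u$ has no support.

*Running time.* We build and test $\Gamma|\Phi|^{O(1)}$ problems. There are at most $\Gamma$ short sets, so each problem is built in time $ed^k\Gamma|\Phi|^{O(1)}$. It is tested in time $O(e\alpha^k)$. By (3) and (4), the total time, apart from a factor $|\Phi|^{O(1)}$, is at most
$$\Gamma^2e\alpha^k\le2^{m+1}(q^s\alpha^b)^m\le2^{(\ell-1)m+1}\le2^{(1-1/\ell)N+\ell}.$$
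The proposition follows with $\gamma=1/\ell$. □

### 4.4 Discussion

Both lower bounds use a number of constraints that is at least exponential in $k$. For fixed $d$ this is unavoidable, since the bound $O(e^2d^k)$ has base $d$ when $e=2^{o(k)}$. We do not determine the exact trade-off for intermediate values of $e$.

Our results concern the worst case in terms of $e$, $k$ and $d$. PE-AC allocates arrays for all possible tuples, so methods that store only allowed tuples may be preferable for very tight constraints. We have not evaluated it experimentally.

## 5. Related Work

Pairwise consistency comes from database theory (Beeri, Fagin, Maier, & Yannakakis, 1983). Janssen, Jégou, Nouguier and Vilarem (1989) enforced it through a binary representation with redundant edges removed. PW-AC (Samaras & Stergiou, 2005) builds on the treatment of piecewise functional constraints by Van Hentenryck, Deville and Teng (1992). The counter mechanism in Figure 1 is theirs and that of PW-AC, applied to a different network. Lecoutre, Paparrizou and Stergiou (2013) combined intersection counters with tabular reduction.

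The closest encoding to ours is the factor encoding of Likitvivatanavong et al. (2014), which introduces shared variables for intersections of scopes. Schneider and Choueiry (2018) also organize propagation by distinct intersections, and the bipartite encoding of Wang and Yap (2020) uses variables for subsets of scopes.

Computing projections one coordinate at a time is the idea behind the algorithm of Yates (1937) and the data cube of Gray et al. (1997). Kolmogorov and Schoenemann (2012) reuse computations between nested factors in message passing. We combine this idea with shared intersection variables and incremental deletion. We are not aware of an earlier bound for pairwise consistency with base $d+1$, or of an earlier lower bound on that base.

Berkholz and Verbitsky (2013) proved lower bounds for propagation-based arc consistency algorithms on binary problems. Bessiere, Katsirelos, Narodytska and Walsh (2009) connected decompositions of propagators with monotone circuits, which motivates Definition 4.1. We claim no novelty for the method of Proposition 4.2. It follows Razborov (1985) and Alon and Boppana (1987), in a fixed-point form related to that of Karchmer (1993). Cavalar et al. (2025) give a similar general criterion for monotone circuits. The scopes of Section 4.1 are the familiar Reed–Solomon set systems, and the clause shortening in Section 4.3 is due to Schuler (2005).

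## 6. Conclusion

We showed that arc consistency in the dual encoding can be enforced in time $O(e\min\{k,d\}(d+1)^k)$. When the arity is at most proportional to the domain size, its additional pruning comes within the usual worst-case bound of generalized arc consistency. For fixed domain size and bounds linear in $e$, the base $d+1$ is optimal for exact Horn propagation. It is also optimal for general deterministic algorithms, unless exhaustive search for CNF satisfiability with unbounded clause width can be improved exponentially.
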